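# A Dichotomy for Stable Matchings in PhD Markets with Incompatible Advisor Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a PhD market, every student receives an advisor and a co-advisor, or neither. Mordig et al. [2021] showed that stable matchings exist when all advisor pairs are compatible, and suggested that the problem may otherwise be NP-complete. We confirm this and determine how far their positive results extend in terms of the graph of compatible pairs. We assume strict, possibly incomplete preference lists and quotas equal to one. A stable matching exists for all preferences if and only if the graph is a star forest or, apart from isolated vertices, complete bipartite. For every hereditary class of graphs, deciding existence is either polynomial or NP-complete, according to an explicit criterion. The problem is NP-complete when the only rule is that no professor fills both roles for one student, and when the two supervisors must come from different countries out of two. It is also NP-complete when one advisor and one co-advisor account for all incompatible pairs. In contrast, it is polynomial when any fixed number of professors on the same side account for them.

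## 1 Introduction

Joint supervision programs usually restrict who may supervise together. The two supervisors of a student should be different people, and an exchange program may want them to work in different countries. Such rules apply to all students, so they form a single bipartite *compatibility graph* between advisors and co-advisors. A program chooses this graph before it sees any preferences. It therefore needs to know which graphs guarantee a stable outcome, and for which graphs one can be found efficiently when it exists.

Mordig et al. [2021], extending Danilov [2003], answered both questions for the complete graph with their PhD algorithm. They showed that two adaptations of it fail in the presence of incompatible pairs, as does an algorithm of Zhong and Bai [2019], and they left the complexity of this setting open.

We answer the first question for every graph (Theorem 5) and the second for every class of graphs that is closed under deleting professors (Theorem 19). Throughout, lists are strict and may be incomplete, and quotas equal one. Besides star forests, the tractable graphs consist of a complete bipartite core, isolated vertices, and boundedly many exceptional professors attached to these. On at least one side, each exceptional professor must be compatible with all or none of the opposite side of the core. With $k$ exceptional professors and $N$ persons, our algorithm takes time $N^{O(k+1)}$. The order of this exponent is optimal under the Exponential Time Hypothesis (ETH). Every other hereditary class gives an NP-complete problem. This includes both rules mentioned above, which are the motivating examples of Mordig et al.

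PhD markets are a special case of the hospital-residents problem with couples, which is NP-complete [Ronn, 1990]. Hardness persists for consistent preferences [McDermid and Manlove, 2010] and for *dual markets*, where the two members of each couple apply to two separate groups of hospitals [Ng and Hirschberg, 1991, Biró et al., 2014]. The general problem is also W[1]-hard in the number of couples [Marx and Schlotter, 2011]. The work closest to ours is Csáji et al. [2024]. They solve dual markets in polynomial time when couples are sub-responsive and accept every combination of individually acceptable hospitals. Without these assumptions, they prove hardness even for short lists and master lists. In these hardness results each couple chooses its own acceptable pairs. Here the pairs come from one common graph, and we classify the effect of that graph.

With a complete graph, the market can also be viewed as a supply chain or a stable flow problem [Ostrovsky, 2008, Fleiner, 2014], whose integral multicommodity version is NP-complete [Cseh and Matuschke, 2019]. Our algorithm borrows Fleiner's splitting of a vertex into a man and a woman. It then moves through the stable matchings of a two-sided market by forced rejections, in the manner of McVitie and Wilson [1971] and Garg [2018]. The new step is to show that, on the graphs above, every blocking triple identifies a rejection that can safely be forced. In the reductions, the use of pairs that never match to impose implications goes back to Irving and Leather [1986].

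## 2 Two-sided matching markets

We need two known results. A *two-sided market* is a bipartite multigraph between men and women in which every vertex strictly ranks its incident edges and prefers any edge to none. We write $\lambda(v)$ for the edge of a matching $\lambda$ at $v$. The matching is *stable* if there is no edge that both endpoints strictly prefer to what they have in $\lambda$.

**Proposition 1** [Gale and Shapley, 1962, Gale and Sotomayor, 1985; see Fleiner, 2003 for parallel edges]. *The Gale–Shapley (GS) algorithm finds a stable matching $\lambda$ in polynomial time. If $\lambda^*$ is any stable matching, then every man weakly prefers $\lambda$, every woman weakly prefers $\lambda^*$, and the two matchings cover the same vertices.*

When lists contain ties, the same definition of stability is called *weak stability*.

**Proposition 2** [Manlove et al., 2002]. *Suppose that men have strict lists and women may have ties. It is NP-complete to decide whether some weakly stable matching covers all men.*

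The cited result asks for a weakly stable matching of size at least $t$. If there are $m$ men, we obtain the form above by appending to all their lists, in a common order, $m-t$ new women who are indifferent between all men.

## 3 Three-sided markets with incompatible pairs

A *market* $(A,S,C,P,K)$ has advisors $A$, students $S$, co-advisors $C$, preferences $P$ and a bipartite graph $K$ with sides $A$ and $C$. The members of $A\cup C$ are *professors*, and $N=|A|+|S|+|C|$. Each professor has a strict list of students. Each student has a strict list of advisors and a strict list of co-advisors, written from best to worst as $P(s)=[a_1,a_2,\dots\mid c_1,c_2,\dots]$. Without loss of generality, $s$ lists $p$ exactly when $p$ lists $s$.

A triple $(a,s,c)$ is *admissible* if $s$ lists $a$ and $c$, and $ac$ is an edge of $K$. A *matching* $\mu$ is a set of disjoint admissible triples. A professor is *available* to a student $s$ on his list if he is unmatched, is matched to $s$, or prefers $s$ to his student. An admissible triple $(a,s,c)$ *blocks* $\mu$ if $a$ and $c$ are available to $s$, and $s$ is unmatched or prefers $(a,c)$ to his pair $\mu(s)$. A matching without blocking triples is *stable*. This is the definition in [Mordig et al., 2021, Appendix A], restricted to compatible pairs.

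That paper considers two ways for a student to compare pairs. In the *lexicographic* order, he compares advisors first and co-advisors second. In the *symmetric* order, he prefers a different pair if it is at least as good in both coordinates. All our results hold for either choice. With one exception, marked in the proof of Lemma 14, we use only that his preference is a strict partial order extending the symmetric one. All other arguments therefore remain valid when advisors and co-advisors are exchanged.

The following consequence of the definition is used throughout.

**Fact 3.** *In a stable matching, a student who has an admissible pair of available professors is matched. If his two first choices form such a pair, he is matched to them.*

A class $\mathcal K$ of bipartite graphs is *hereditary* if it is closed under deleting vertices and under isomorphisms that preserve the sides. The problem $\mathrm{PhD}(\mathcal K)$ asks whether a market, promised to have $K\in\mathcal K$, admits a stable matching. Stability can be checked in polynomial time, so our NP-completeness proofs address only hardness.

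### 3.1 Existence of stable matchings

Call $K$ *safe* if every market with graph $K$ has a stable matching. We begin with two small markets, which we call *locks*. Lists of professors who accept only one student are omitted.

The first lock has advisors $a_1,a_2$ and co-advisors $c_1,c_2$. Only $a_1c_2$ is incompatible, so the graph is the path $P_4$. The lists are
$$
P(z)=[a_1,a_2\mid c_1,c_2],\quad P(s)=[a_2\mid c_1],\quad P(a_2)=[z,s],\quad P(c_1)=[s,z].
$$
The second lock has compatible pairs $\{a_1,a_2\}\times\{c_1,c_2\}$ and $a_3c_3$. Its graph is $C_4+K_2$, the disjoint union of a four-cycle and an edge. The lists are
$$
\begin{gathered}
P(z)=[a_1,a_3\mid c_1,c_3],\quad P(z')=[a_3,a_2\mid c_3,c_2],\quad P(s)=[a_2\mid c_1],\\
P(a_3)=P(c_3)=[z,z'],\quad P(a_2)=[z',s],\quad P(c_1)=[s,z].
\end{gathered}
$$

**Lemma 4.** *Neither lock has a stable matching.*

*Proof.* Suppose that the first lock has one. If $s$ is matched, then $z$ is unmatched and $(a_2,z,c_2)$ blocks. If $s$ is unmatched, then $z$ has $(a_1,c_1)$ by Fact 3, and $(a_2,s,c_1)$ blocks.

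Now suppose that the second lock has one. The pair $(a_3,c_3)$ is always available to $z$. If $s$ is matched, then $z$ must have this pair, so $z'$ is unmatched and $(a_2,z',c_2)$ blocks. If $s$ is unmatched, Fact 3 gives $(a_1,c_1)$ to $z$ and then $(a_3,c_3)$ to $z'$. Hence $(a_2,s,c_1)$ blocks. ∎

These are the only obstructions.

**Theorem 5.** *The following are equivalent:*

1. *$K$ is safe.*
2. *$K$ has no induced $P_4$ and no induced $C_4+K_2$.*
3. *$K$ is a star forest, or a complete bipartite graph together with isolated vertices.*

*Proof.* If (2) fails, put a lock on the induced subgraph and give all other professors empty lists. Thus (1) implies (2).

Assume (2). Every component is complete bipartite, since a shortest path between nonadjacent vertices on opposite sides would contain an induced $P_4$. If some component contains a four-cycle, no other component has an edge. Otherwise all components are stars. This gives (3).

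Assume (3). Isolated professors can be ignored, and complete bipartite graphs are safe by [Mordig et al., 2021, Theorem 5]. In a star forest, fix a center in each star. Form a two-sided market between students and centers, with one edge for each admissible triple. A student ranks his edges by a linear extension of his order on pairs. A center follows his own list, and ranks parallel edges as the student does.

A stable matching of this market uses each star at most once, so it yields disjoint triples. The edge of a blocking triple would be strictly preferred by its student and by its center. Hence $K$ is safe. ∎

### 3.2 Truncation algorithm

Existence can be decided efficiently on many unsafe graphs.

**Definition 6.** The graph $K$ is *$k$-tame* if there are a set $X$ of at most $k$ professors and sets $A_0\subseteq A\setminus X$, $C_0\subseteq C\setminus X$ such that the edge set of $K-X$ is $A_0\times C_0$ and at least one of the following holds:

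- every advisor in $X$ is adjacent to all or none of $C_0$;
- every co-advisor in $X$ is adjacent to all or none of $A_0$.

For example, $K$ is $k$-tame if some $k$ professors on the same side meet all incompatible pairs. In particular, this holds when there are at most $k$ incompatible pairs.

By symmetry, we assume the first alternative. Fix a matching $\mu_0$ in which every triple meets $X$. A *solution* is a stable matching whose triples meeting $X$ are exactly those of $\mu_0$. Call a person *free* if he belongs to $A_0\cup S\cup C_0$ and is unmatched in $\mu_0$, and *settled* otherwise. A solution consists of $\mu_0$ and triples of free persons. Tameness gives the following property:

$$\text{an advisor compatible with one free co-advisor is compatible with all of them.}\tag{T}$$

We build a two-sided market $G$. Free advisors are men and free co-advisors are women. Each free student $s$ is split into a woman $s^A$, adjacent to the free advisors he lists, and a man $s^C$, adjacent to the free co-advisors he lists. The two copies are joined by parallel edges $\omega_s$ and $\rho_s$. Professors keep their rankings, and the copies rank their edges as follows:
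$$
s^A:\ \rho_s,\ \text{advisors in the order of }s,\ \omega_s;\qquad
s^C:\ \omega_s,\ \text{co-advisors in the order of }s,\ \rho_s .
$$
In terms of the PhD algorithm, $\omega_s$ means that $s$ is waiting for an advisor, and $\rho_s$ that he has been removed.

A stable matching $\lambda$ of $G$ covers $s^A$, since otherwise $\omega_s$ blocks. Likewise, it covers $s^C$. So either it contains $\omega_s$ or $\rho_s$, or it matches both copies to professors. Let $\mu_\lambda$ consist of $\mu_0$ and all triples $(a,s,c)$ with $as^A,s^Cc\in\lambda$.

Conversely, the *lift* $\lambda^*$ of a solution $\mu^*$ contains $as^A$ and $s^Cc$ for each triple $(a,s,c)\in\mu^*\setminus\mu_0$. For an unmatched student $s$, it contains $\omega_s$ if some free co-advisor is available to $s$, and $\rho_s$ otherwise. The next lemma is verified in Appendix A.

**Lemma 7.** *The lift of a solution is stable in $G$.*

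The key step is that a blocking triple points to a woman whose match must change.

**Lemma 8.** *Let $\lambda^*$ be the lift of a solution $\mu^*$. Let $\lambda$ be a stable matching of $G$ that every man weakly prefers to $\lambda^*$, and suppose that $(a,s,c)$ blocks $\mu_\lambda$. Put $v=s^A$ if $s$ is free, and $v=c$ otherwise. Then $v$ is a woman of $G$ and $\lambda(v)\ne\lambda^*(v)$.*

*Proof.* Settled persons have the same partners in $\mu_\lambda$ and $\mu^*$, and free advisors are weakly worse off in $\mu^*$. So $a$ is available to $s$ in $\mu^*$.

If $s$ is settled, the stability of $\mu^*$ implies that $c$ is unavailable to $s$ in $\mu^*$. Thus $c$ is free and his partner differs, as claimed.

Let $s$ be free, and suppose that $\lambda(s^A)=\lambda^*(s^A)$. Then either $s$ is unmatched in both matchings, or $\mu_\lambda(s)=(a_0,c_0)$ and $\mu^*(s)=(a_0,c_0^*)$ with $c_0^*\le_s c_0$. In both cases $(a,c)$ is an improvement for $s$ in $\mu^*$. As before, $c$ must be unavailable to $s$ in $\mu^*$, and hence free. By (T), $a$ is compatible with every free co-advisor. There are three cases for the common edge at $s^A$.

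- It is $\rho_s$. Then $s^Cc$ blocks $\lambda$.
- It is $\omega_s$. By the definition of the lift, some free co-advisor $c'$ is available to $s$ in $\mu^*$. Then $(a,s,c')$ blocks $\mu^*$.
- It is $a_0s^A$. The stability of $\lambda$ gives $c\le_s c_0$. Since $s$ prefers $(a,c)$ to $(a_0,c_0)$, we have $a>_s a_0$. Then $(a,s,c_0^*)$ blocks $\mu^*$.

Each case is a contradiction. ∎

> **Algorithm 1: Truncation algorithm for a given $\mu_0$**
>
> Set $G'\gets G$ and repeat:
> 1. $\lambda\gets\mathrm{GS}(G')$. If $\lambda$ is not stable in $G$, stop with failure.
> 2. If $\mu_\lambda$ is stable, return it.
> 3. Choose a blocking triple and define $v$ as in Lemma 8. If $v$ is not a vertex covered by $\lambda$, stop with failure.
> 4. Delete from $G'$ the edge $\lambda(v)$ and all edges that $v$ ranks below it.

**Theorem 9.** *For markets with a $k$-tame graph, one can find a stable matching, or report that none exists, in time $N^{O(k+1)}$.*

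*Proof.* We find $X$ by exhaustive search, taking $A_0\cup C_0$ to be the non-isolated vertices of $K-X$. We then run Algorithm 1 for each of the at most $(N^3+1)^k$ choices of $\mu_0$. Every completed iteration deletes an edge, so each run takes polynomial time. Any matching returned is stable. It remains to show that a run cannot fail when a solution exists.

Let $\lambda^*$ be the lift of a solution. We maintain that $\lambda^*$ is contained in $G'$ and covers every woman whose list has been truncated. Given this, $\lambda^*$ is stable in $G'$ by Lemma 7, so Proposition 1 applies to $\lambda$ and $\lambda^*$. In particular, $\lambda$ covers every truncated woman, with an edge better than those deleted from the end of her list. Hence $\lambda$ is stable in $G$.

If $\mu_\lambda$ is blocked, Lemma 8 and Proposition 1 show that both matchings cover $v$ and that she strictly prefers $\lambda^*(v)$. So step 3 does not fail, and step 4 preserves the invariant. ∎

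## 4 Hard markets

We now prove hardness for four kinds of graphs. Section 5 shows that no further reductions are needed. Locks let us force a student to be matched; the proof is in Appendix A.

**Lemma 10.** *Suppose that a market contains a lock on an induced subgraph of $K$. Its lists are unchanged, except that one professor $e$ has an outside student $r$ at the top of his list.*

1. *Every stable matching matches $r$ to $e$.*
2. *The students of the lock have an assignment avoiding $e$, possibly leaving some unmatched, under which none of them is in a blocking triple as long as $e$ is matched to $r$.*

*For the first lock with $e=a_2$, both statements remain true if outside students, possibly including $r$, are appended to the list of $c_2$. The assignment can then be taken to be $\{(a_1,z,c_1)\}$.*

### 4.1 Teams and countries

In this subsection, a *team* is a designated edge of $K$. Its two professors can simulate a tie by ranking students in opposite orders.

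**Proposition 11.** *If a hereditary class $\mathcal K$ contains unsafe graphs with arbitrarily large induced matchings, then $\mathrm{PhD}(\mathcal K)$ is NP-complete.*

*Proof.* Each such graph contains the graph $H$ of a lock as an induced subgraph. At most six edges of the induced matching meet $H$, and every other edge is attached to $H$ in one of at most $2^6$ ways. By the pigeonhole principle and heredity, we can fix $H$ and one way of attachment such that, for every $n$, the class contains $H$ together with an induced matching $x_0y_0,\dots,x_ny_n$ attached in this way. These graphs can be constructed in polynomial time.

Take an instance of Proposition 2 with women $1,\dots,n$. The professors $x_i$ and $y_i$ copy the list of woman $i$, breaking every tie in opposite orders. Each man becomes a student who lists the teams of his acceptable women in his order, followed by $x_0y_0$. His admissible pairs are exactly these teams. For $i\ge1$, a team is available to a man on its list other than its student exactly when it is unmatched or woman $i$ strictly prefers that man.

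Put the lock on $H$, and add $x_0$ and $y_0$ at the top of the lists of its student $s$. Both $x_0$ and $y_0$ list all men, followed by $s$.

In a stable matching, no man has $x_0y_0$. Otherwise the students of the lock would be confined to $H$, contrary to Lemma 4. So this team is available to all men, and by Fact 3 they are all matched to other teams. This gives a weakly stable matching covering all men.

Conversely, take such a matching and give every student of the lock his two first choices. These triples are disjoint, and no student is in a blocking triple. ∎

Suppose next that there are two countries and that a student's supervisors must come from different ones. Then $K$ is a disjoint union of two complete bipartite graphs.

**Theorem 12.** *Deciding whether a stable matching exists is NP-complete on the graphs $K_{n,n}+K_{n,n}$. On $k$-tame graphs it is W[1]-hard with parameter $k$, and under ETH it has no algorithm with running time $f(k)N^{o(k)}$ for any computable $f$.*

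*Proof.* In Multicolored Independent Set, we are given a graph partitioned into independent sets $V_1,\dots,V_k$ and seek pairwise nonadjacent vertices $v_i\in V_i$. This problem is NP-complete and W[1]-hard. Under ETH, it has no $f(k)n^{o(k)}$ algorithm on $n$-vertex graphs [Cygan et al., 2015, Chapters 13 and 14].

We use a complete bipartite graph $B$ and $2k$ disjoint teams that have no edges to $B$. Edges between different teams will be irrelevant. So $K$ can be taken to be two equal complete bipartite graphs. It can also be taken to be $B$ plus $2k$ isolated edges, which is $2k$-tame.

For each $i$, take a team $x_iy_i$. Also take a copy of the second lock, built on another team and a four-cycle of $B$, and let $e_i$ be a co-advisor of that cycle. For each vertex $v$, take new professors $a_v,c_v$ in $B$. Orient the input graph arbitrarily, and create students
$$
\begin{aligned}
P(s_v)&=[x_i,a_v\mid y_i,c_v] &&\text{for } v\in V_i,\\
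P(r_i)&=[a_v\ (v\in V_i)\mid e_i] &&\text{for } i=1,\dots,k,\\
P(t_{uv})&=[a_u\mid c_v] &&\text{for each arc } uv.
\end{aligned}
$$
The professors $x_i$ and $y_i$ rank their students in opposite orders, and $e_i$ ranks $r_i$ first. For $v\in V_i$, both $a_v$ and $c_v$ rank $s_v$ first, and $a_v$ ranks $r_i$ last. Unspecified orders are arbitrary.

Consider a stable matching. By Lemma 10, $r_i$ is matched, say to $a_{v_i}$. By Fact 3, each $s_v$ has one of his two admissible pairs. Hence $s_{v_i}$ has $x_iy_i$, and every other $s_v$ has $(a_v,c_v)$. All advisors $a_v$ are now accounted for, so no $t_{uv}$ is matched. If an arc $uv$ joined two chosen vertices, then $(a_u,t_{uv},c_v)$ would block. So the chosen vertices are independent.

Conversely, given independent $v_1,\dots,v_k$, match the students in this way and complete the locks by Lemma 10. No other student can obtain $x_iy_i$, because one of the two professors prefers $s_{v_i}$. The only advisor available to $r_i$ is $a_{v_i}$. Every $t_{uv}$ lists a professor who has his first choice. The matching is stable. ∎

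### 4.2 Distinct supervisors and two selective professors

The *crown* of order $n$ is $K_{n,n}$ minus a perfect matching. It describes professors who act in both roles, but never for the same student.

A *selective configuration* of order $n$ consists of disjoint $n$-element sets $A_1,A_2\subseteq A$ and $C_1,C_2\subseteq C$, a further advisor $a^*$ and a further co-advisor $c^*$, such that:

- all pairs in $A_1\times C_1$, $A_1\times C_2$ and $A_2\times C_1$ are compatible;
- $a^*$ is compatible with all of $C_1$ and none of $C_2$;
- $c^*$ is compatible with all of $A_1$ and none of $A_2$.

Nothing is required of $A_2\times C_2$ or of $a^*c^*$. We treat both kinds of graphs with one reduction, which has the following parts.

**Standby professors.** To put a professor $p$ *on standby*, take a new copy of the first lock with a professor $e$ compatible with $p$. Add a student $r$ who lists only $e$ and $p$, and who is ranked first by $e$ and last by $p$. By Lemma 10, every stable matching gives $p$ to $r$. Thus $p$ is available to all other students on his list and matched to none of them. Conversely, this can be arranged so that neither $r$ nor a student of the lock blocks.

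By the last part of Lemma 10, a co-advisor $p$ may himself play the role of $c_2$ in this lock. It therefore suffices that $p$ is an end of an induced $P_4$ whose other vertices are not used elsewhere. The same holds for advisors by symmetry.

**Links and terminals.** A *link* $ac$ is a student who lists only the compatible pair $(a,c)$. In a professor's list, we denote a link by its other professor. A *terminal* is a professor whose list has a slot $\circ$. A *checker* is a link between terminals of different gadgets, inserted at the slot in both lists. A terminal is *open* if he is matched below his slot. In a stable matching, the two ends of a checker cannot both be open.

**Switches.** A *switch* has advisors $a_1,a_2,b$, co-advisors $c_1,c_2,d$, a student $z$ and four links. It also uses a standby advisor $a^*$. Among these professors, only $a^*c_2$ is incompatible.
$$
\begin{gathered}
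P(z)=[a_1,a^*,a_2\mid c_1,c_2],\\
P(a_1)=[d,\circ,z],\quad P(a_2)=[z,d],\quad P(d)=[a_2,a_1],\\
P(c_1)=[b,z],\quad P(c_2)=[z,b],\quad P(b)=[c_2,\circ,c_1].
\end{gathered}
$$
Its terminals are the advisors $a_1$ and $b$. Exchanging the two sides gives a *mirrored switch*, which has two co-advisor terminals and uses a standby co-advisor.

A *state* of a gadget is an assignment of its own students, not using its standby professor, in which one terminal is open, the other terminals have their first choices, and none of these students is in a blocking triple.

**Lemma 13.** *In a stable matching, no terminal of a switch is matched to a checker, and at least one of its terminals is open. Each terminal is the open one in some state. The same holds for mirrored switches.*

**Clause gadgets.** A *clause gadget* has advisors $a_1,a_2,a_3,b$, co-advisors $c_1,c_2,d_1,d_2$, a student $z$ and six links.
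$$
\begin{gathered}
P(z)=[a_1,a_2,a_3\mid c_1,c_2],\\
P(a_1)=[d_1,\circ,z],\quad P(a_2)=[d_2,z,d_1],\quad P(a_3)=[z,d_2],\\
P(d_1)=[a_2,a_1],\quad P(d_2)=[a_3,\circ,a_2],\\
P(c_1)=[b,\circ,z],\quad P(c_2)=[z,b],\quad P(b)=[c_2,c_1].
\end{gathered}
$$
Its terminals are $a_1,c_1,d_2$. In the *crown version*, only $a_2c_2$ is incompatible. In the *selective version*, $z$ also lists a standby co-advisor $c^*$ between $c_1$ and $c_2$, and only $a_1c^*$ and $a_3c^*$ are incompatible.

**Lemma 14.** *In either version, a stable matching that matches no checker has an open terminal in the clause gadget. Each of the three terminals is the open one in some state.*

Both lemmas are proved in Appendix A. We can now assemble the reduction.

**Theorem 15.** *Let $\mathcal K$ be hereditary. If it contains all crowns, or if its members contain selective configurations of every order, then $\mathrm{PhD}(\mathcal K)$ is NP-complete. In particular, the problem is NP-complete when one advisor and one co-advisor meet all incompatible pairs.*

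*Proof.* We reduce from 3-SAT. For each variable $x$, take a switch and label its terminals $x$ and $\neg x$. For each clause, take a clause gadget and a mirrored switch with terminals $f,g$. Join the clause terminal $a_1$ to $f$ by a checker. Let the co-advisors $g,c_1,d_2$ represent the three literals of the clause. Join the representative of a literal $\ell$ by a checker to the terminal labelled $\neg\ell$.

Consider a stable matching. Every checker has an end in a switch or a mirrored switch, so no checker is matched. Every clause gadget therefore has an open terminal. If this is $a_1$, then $f$ is not open, so $g$ is open. Thus every clause has a literal $\ell$ whose representative is open, and the terminal $\neg\ell$ is not open. These literals cannot include both $x$ and $\neg x$, since the switch of $x$ has an open terminal. So the formula is satisfiable.

Conversely, take a satisfying assignment. In each variable switch, choose the state that opens the true literal. In each clause, pick a true literal. If its representative is $g$, choose the states that open $a_1$ and $g$. Otherwise choose those that open its representative and $f$. Complete the standby constructions by Lemma 10. Every checker has an end who has his first choice, so the matching is stable.

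It remains to realize the market on the required graphs. Unused professors receive empty lists.

For crowns, use the crown version of the clause gadget. Give every switch and mirrored switch its own standby professor with a separate lock. The pairs required to be incompatible are then disjoint. Making all other pairs compatible gives an induced subgraph of a crown of linear order.

For selective configurations, use the selective version, and let all gadgets share the standby professors $a^*$ and $c^*$. Each is an end of an induced $P_4$, through $C_1,A_1,C_2$ and through $A_1,C_1,A_2$ respectively. Reserve two disjoint such paths for their locks. Place the remaining professors as follows:

- $c_2$ of each switch goes to $C_2$;
- its counterpart in each mirrored switch goes to $A_2$;
- $a_1$ and $a_3$ of each clause gadget go to $A_2$;
- all others go to $A_1$ or $C_1$.

Every gadget has the prescribed graph. Every checker is admissible, since its co-advisor lies in $C_1$. No student lists both members of a pair whose compatibility is unspecified.

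Finally, the bipartite Ramsey theorem lets us take $A_2\times C_2$ complete or empty. With the two options for $a^*c^*$, this leaves four explicit sequences of graphs, and $\mathcal K$ contains one of them entirely. The last claim of the theorem is the case where $A_2\times C_2$ is complete. ∎

**Complete preferences.** Mordig et al. [2021] refute the algorithm of Zhong and Bai [2019] on a market with complete lists and sides of equal size. That market does have a stable matching. The next result, proved in Appendix B, shows that existence itself can fail in this setting.

**Proposition 16.** *With an unrestricted compatibility graph, a stable matching need not exist, and deciding existence is NP-complete, even if all lists are complete and $|A|=|S|=|C|$.*

## 5 Hereditary classes

We now show that the algorithms of Section 3 and the reductions of Section 4 cover all hereditary classes. Two professors on the same side are *twins* if they have the same neighbors. The *half graph* of order $m$ has advisors $a_1,\dots,a_m$, co-advisors $c_1,\dots,c_m$, and edges $a_ic_j$ for $i+j\le m+1$. We use the following Ramsey-type theorem.

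**Proposition 17** [Ding et al., 1996; see also Gravier et al., 2004]. *For every $m$ there is $t(m)$ such that a bipartite graph with at least $t(m)$ twin classes on one side contains, as an induced subgraph, a matching with $m$ edges, a crown of order $m$, or a half graph of order $m$.*

**Lemma 18.** *For every $n$ there is $k$ such that every bipartite graph that is not $k$-tame contains an induced matching with $n$ edges, an induced crown of order $n$, an induced $K_{n,n}+K_{n,n}$, or a selective configuration of order $n$.*

*Proof.* Suppose that $K$ contains none of the four. The half graph of order $4n$ contains a selective configuration of order $n$: on each side, take the first $n$ vertices, the next $n$ vertices, and the vertex with index $3n+1$. By Proposition 17, each side of $K$ therefore has fewer than $t(4n)$ twin classes.

Let $X$ be the union of the classes with at most $n$ members, and put $k=2n\,t(4n)$. Then $|X|\le k$. An induced matching with two edges in $K-X$ would extend, by taking twins, to an induced $K_{n,n}+K_{n,n}$.

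Suppose that $K-X$ has an induced $P_4$ on $a_1,a_2,c_1,c_2$, with $a_2c_2$ missing. Take $n$ members of each of the four twin classes. With one more twin of $a_2$ as $a^*$ and one more twin of $c_2$ as $c^*$, they form a selective configuration.

Hence all components of $K-X$ are complete bipartite, and at most one has an edge. Let $A_0,C_0$ be the sides of this component, both empty if there is none. They are unions of twin classes with more than $n$ members each.

If $K$ were not $k$-tame, some advisor $a^*\in X$ would have a neighbor and a non-neighbor in $C_0$, and some co-advisor $c^*\in X$ would have a neighbor and a non-neighbor in $A_0$. The classes of these four vertices, together with $a^*$ and $c^*$, would again give a selective configuration. ∎

**Theorem 19.** *Let $\mathcal K$ be a hereditary class of bipartite graphs. If there is $k$ such that every member is a star forest or is $k$-tame, then $\mathrm{PhD}(\mathcal K)$ is solvable in polynomial time, and a stable matching can be found whenever one exists. Otherwise $\mathrm{PhD}(\mathcal K)$ is NP-complete.*

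*Proof.* The first statement follows from Theorem 9 and the construction for star forests in Theorem 5.

Otherwise, for every $k$, some member is neither a star forest nor $k$-tame. Such a graph is not $0$-tame, so it is unsafe by Theorem 5. By Lemma 18, one of the four structures occurs in these unsafe graphs with arbitrarily large order. Induced matchings are covered by Proposition 11, and the graphs $K_{n,n}+K_{n,n}$ by Theorem 12. Crowns and selective configurations are covered by Theorem 15. ∎

## 6 Conclusion

For strict, possibly incomplete lists and unit quotas, the existence theorem for PhD markets extends beyond complete compatibility only to star forests, up to isolated professors. Efficient algorithms extend further, to $k$-tame graphs for fixed $k$. Unless $\mathrm P=\mathrm{NP}$, these two kinds of graphs account for every tractable hereditary class.

Our lower bound on the exponent concerns the number of exceptional professors. It leaves open whether the problem is fixed-parameter tractable in the number of incompatible pairs. We have also not classified the graphs under complete preference lists or under larger quotas.

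## A Missing proofs

*Proof of Lemma 7.* The lift covers both copies of every free student $s$. Each of $\omega_s,\rho_s$ is the last choice of one endpoint, so neither blocks. It remains to consider edges between a copy of $s$ and a professor.

If $\mu^*(s)=(a_0,c_0)$, a blocking edge $as^A$ or $s^Cc$ gives a blocking triple $(a,s,c_0)$ or $(a_0,s,c)$, since free advisors and free co-advisors are compatible. If $\rho_s\in\lambda^*$, then $s^A$ has her first choice and no free co-advisor is available to $s$. If $\omega_s\in\lambda^*$, then $s^C$ has his first choice and some free co-advisor $c$ is available to $s$. A blocking edge $as^A$ would then give the blocking triple $(a,s,c)$. ∎

*Proof of Lemma 10.* If a stable matching does not match $r$ to $e$, it restricts to a stable matching of the lock, contrary to Lemma 4. Deleting a vertex from $P_4$ or $C_4+K_2$ leaves a safe graph, by Theorem 5. So the lock without $e$ has a stable matching. This proves (2), because $e$ is unavailable to the students of the lock while he has $r$.

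Now take the first lock with $e=a_2$, and append outside students to the list of $c_2$. The proof of Lemma 4 uses $c_2$ only through the fact that he is available to $z$. This remains true, so (1) holds. For (2), the triple $(a_1,z,c_1)$ gives $z$ his first choices, and $a_2$ is unavailable to $s$. ∎

*Proof of Lemma 13.* Consider a stable matching. Both $a_2$ and $c_2$ rank $z$ first, so $z$ is matched. His advisor is not the standby advisor $a^*$.

- If $z$ has $a_1$, then $a_1$ is open.
- If $z$ has $a_2$, both ends of the link $a_1d$ are available to it, so it is matched.
- If $z$ has $c_1$, both ends of the link $bc_2$ are available to it, so it is matched.
- If $z$ has $c_2$, then $c_1$ is unavailable to him, since otherwise he blocks with $c_1$ and his current advisor. So $bc_1$ is matched and $b$ is open.

Hence neither terminal has a checker. If neither is open, then $z$ has $(a_2,c_1)$, and $(a^*,z,c_1)$ blocks.

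The states are as follows.

| Open terminal | Pair of $z$ | Matched links |
|---|---|---|
| $a_1$ | $(a_1,c_1)$ | $a_2d,\ bc_2$ |
| $b$ | $(a_2,c_2)$ | $a_1d,\ bc_1$ |

In both rows, every unmatched link has an end who has his first choice. In the first row, $z$ has his first choices. In the second, $a_1$ and $c_1$ are unavailable to him, and $a^*c_2$ is incompatible. The mirrored case follows by symmetry. ∎

*Proof of Lemma 14.* Both $a_3$ and $c_2$ rank $z$ first, so $z$ is matched, and not to a standby professor. If he has $a_1$ or $c_1$, that terminal is open. If he has $a_3$, then both ends of $a_2d_2$ are available to this link, because no checker is matched. So the link is matched and $d_2$ is open. The only remaining pair is $(a_2,c_2)$. It is incompatible in the crown version, and in the selective version it leads to the blocking triple $(a_2,z,c^*)$.

The states are as follows.

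| Open terminal | Pair of $z$ | Matched links |
|---|---|---|
| $a_1$ | $(a_1,c_2)$ | $a_2d_1,\ a_3d_2,\ bc_1$ |
| $c_1$ | $(a_2,c_1)$ | $a_1d_1,\ a_3d_2,\ bc_2$ |
| $d_2$ | $(a_3,c_2)$ | $a_1d_1,\ a_2d_2,\ bc_1$ |

Every unmatched link has an end who has his first choice, except for $a_2d_1$ in the second row, where $a_2$ prefers $z$. So no link blocks.

In each row, no better advisor is available to $z$. Neither the lexicographic nor the symmetric order ever prefers a pair with a worse advisor; this is the only place where we use that property. So $z$ could block only with his current advisor and a better co-advisor. In the second row he has his best co-advisor. In the other two, $c_1$ is unavailable and $c^*$, if present, is incompatible with his advisor. ∎

## B Complete preferences

*Proof of Proposition 16.* Take any market, and let $L(p)$ be the set of students listed by professor $p$. For every $p$, attach a new path $p-p'-p''$ to the compatibility graph and add two students $f_p,g_p$. Their preferences begin as follows:

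- the first choices of $f_p$ are $p$ and $p'$, and those of $g_p$ are $p''$ and $p'$;
- $p$ ranks $f_p$ directly after $L(p)$;
- $p'$ ranks $f_p$ first and $g_p$ second, and $p''$ ranks $g_p$ first.

Add students and isolated professors until the three sides have equal size. Then complete every list by appending the missing persons in any order. We show that the new market has a stable matching exactly when the old one does. The proposition then follows from Lemma 4 and Theorem 15.

Let $\mu$ be stable in the new market. Applying Fact 3 to $f_p$ and to $g_p$ gives, for every old professor $p$,

$$p\text{ is matched within }L(p)\cup\{f_p\},\qquad p'\text{ is matched within }\{f_p,g_p\}.\tag{B}$$

Every new compatible pair contains some $p'$, so old students are matched only to old pairs. A triple of $\mu$ with an old pair $(a,c)$ has its student in $L(a)\cap L(c)$. These triples therefore form a matching $\nu$ of the old market. By (B), an old professor $p$ who is unmatched in $\nu$ has $f_p$ in $\mu$, so he is available to all of $L(p)$. Any triple blocking $\nu$ would thus block $\mu$.

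Conversely, let $\nu$ be stable in the old market. If $p$ is unmatched, match $f_p$ to $p$ and $p'$. Otherwise match $g_p$ to $p''$ and $p'$. The result satisfies (B). A blocking triple with an old pair $(a,c)$ would have its student in $L(a)\cap L(c)$, and would block $\nu$.

A blocking triple containing $p'$ must have student $f_p$ or $g_p$. If $f_p$ is matched, he has his first choices and $p'$ is unavailable to $g_p$. If $g_p$ is matched, he has his first choices, and both $p$ and $p''$ are unavailable to $f_p$. So the new matching is stable. ∎
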